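# A sharp John-type theorem for the Lyapunov functional and products of resolvents in finite-dimensional normed spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that, for $0<t\le 1/2$, every $n$-dimensional real normed space has an $n^t$-equivalent smooth and strictly convex norm whose Lyapunov functional becomes the squared Euclidean distance, up to a factor $\cot(\pi t/2)$ on each side, after a homeomorphic change of variables. The case $t=1/2$ is John's theorem. For each $t<1/2$, no smaller factor works in all dimensions. As a consequence, for $n\ge4$ and a suitable 2-equivalent norm, every product of $m$ resolvents with a common zero satisfies a Pythagorean inequality with coefficient $1/(m\log^2 n)$. For $m\ge2$ and large $n$, this order is optimal in the worst case. We give applications to complex interpolation spaces with a Hilbert endpoint, to the shrinking projection method and to Hilbert geometries.

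**MSC:** 47H05; 46B07; 46B70; 47J25

**Keywords:** maximal monotone operators; products of resolvents; Lyapunov functional; John's theorem; complex interpolation

## 1 Introduction

Let $E$ be a real Banach space with dual $E^*$. We call $E$ *smooth* if each $x\in E$ has exactly one functional $Jx\in E^*$ with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, and *strictly convex* if its unit sphere contains no segment. On a smooth space, the *Lyapunov functional*

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 \tag{1.1}$$

is the Bregman distance of $\|\cdot\|^2$. It is the usual substitute for the squared distance of a Hilbert space.

Suppose that $E$ is smooth, strictly convex and reflexive. A maximal monotone operator $B\subset E\times E^*$ has *resolvents* $J_\lambda=(J+\lambda B)^{-1}J$, $\lambda>0$. By Kohsaka and Takahashi [1], they satisfy

$$\phi(q,J_\lambda x)+\phi(J_\lambda x,x)\le\phi(q,x),\quad \forall x\in E,\ q\in B^{-1}0. \tag{1.2}$$

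Common zeros of several operators are often sought by composing resolvents. This leads to the following problem.

Find the least constant $p_m(E)\le\infty$ such that

$$\phi(q,Tx)+\frac1{p_m(E)}\,\phi(Tx,x)\le\phi(q,x),\quad\forall x\in E, \tag{1.3}$$

for every product $T$ of $m$ resolvents of maximal monotone operators with a common zero $q$.

In 2013, Saewan, Kumam and Cho [2] studied a shrinking projection method built on such products. Step 4 of their proof uses (1.3) with coefficient 1 (see their (3.20) and (3.30)), and it also interchanges the two arguments of $\phi$. Their convergence argument can be repaired by treating one factor at a time, but neither rule is valid as an inequality. Already in the Euclidean plane, projections onto $m$ lines at small equal angles show that $p_m\ge m$. We ask how closely these two rules can be made to hold.

For a smooth space $E$, let $\sigma(E)$ be the least constant with $\phi(y,x)\le\sigma(E)\phi(x,y)$ for all $x,y$. Let $\kappa(E)$ be the infimum of those $\kappa$ for which some map $V$ from $E$ into a real Hilbert space satisfies

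$$\kappa^{-1}|Vx-Vy|^2\le\phi(x,y)\le\kappa\,|Vx-Vy|^2,\quad\forall x,y\in E. \tag{1.4}$$

Then $\sigma\le\kappa^2$ and $p_m\le m\kappa^2$ (Lemma 2.4). All three constants depend on the norm. We call a norm $N$ *$A$-equivalent* to $\|\cdot\|$ if $aN\le\|\cdot\|\le AaN$ for some $a>0$.

The reciprocal of $\sigma$ is the symmetry coefficient of Bauschke, Bolte and Teboulle [3]. Benoist [4] related a condition of this kind to hyperbolicity of Hilbert geometries. In $L^p$, comparisons like (1.4) come from scalar inequalities for the Mazur map (see, for example, [5]), and Kindermann [6] proved approximate symmetry for the $p$th power of the norm.

For general $n$-dimensional norms, John's theorem [7] gives $\kappa=1$ at the price of distortion $\sqrt n$. Daher [8] constructed uniform homeomorphisms between the spheres of complex interpolation spaces. More recently, Andoni *et al.* [9] and Naor [10] interpolated a norm with its John ellipsoid to obtain Hölder maps and embeddings of small average distortion. These works compare Hilbert distances with powers of $\|x-y\|$, and do not give the two-sided estimate (1.4).

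Motivated by these results, we determine the trade-off between the distortion and the constants above in dimension $n$.

1. For $0<t\le1/2$, distortion $n^t$ suffices for $\kappa\le\cot(\pi t/2)$ (Theorem 3.1).
2. For $0<t<1/2$, this constant is best possible as $n\to\infty$, even if one only asks for the consequence $\sigma\le\cot^2(\pi t/2)$ (Theorem 3.3).
3. For distortion $2\le A\le n^{c_0}$, where $c_0$ is an absolute constant, and for $m\ge2$, the best attainable $p_m$ has worst-case order $m(\log n/\log A)^2$ (Corollary 3.2 and Theorem 3.4).

Our map $V$ is Daher's, and the new point in the upper bound is that $\phi$ obeys Harnack's inequality along the interpolation scale. The lower bounds turn inequalities for $\phi$ into bounds for convolution with signed measures. They use translation-invariant spaces spanned by few characters, as in Bourgain's example for the $K$-convexity constant [11]. They also use Maurey's empirical method [12], and Chebyshev polynomials in the manner of Nisan and Szegedy [13].

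## 2 Preliminaries

In what follows, logarithms are natural, $|\cdot|$ is a Euclidean or Hilbert norm, and $\Omega=\{z\in\mathbb C:0<\operatorname{Re}z<1\}$. For unit vectors $x,y$ in a smooth space and $a,b\ge0$,

$$\phi(x,y)=2-2\langle x,Jy\rangle,\qquad \phi(ax,by)=(a-b)^2+ab\,\phi(x,y). \tag{2.1}$$

Hence (1.4), with $\kappa\ge1$, need only be checked on the unit sphere when $V$ is positively homogeneous and preserves norms. We write

$$\phi^s(x,y)=\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle$$

and consider two properties, both of which pass to subspaces:

(S$_K$) $\phi(y,x)\le K\phi(x,y)$ for all $x,y$, where $K\ge1$;

(Q$_K$) $\phi^s(x,z)\le K(\phi^s(x,y)+\phi^s(y,z))$ for all $x,y,z$, where $K\ge2$.

Hilbert spaces have both properties.

**Lemma 2.1** (John [7]) *Every $n$-dimensional real normed space can be identified with $\mathbb R^n$ so that $|x|\le\|x\|\le\sqrt n\,|x|$.*

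Let $\|\cdot\|_0$ and $\|\cdot\|_1$ be complex norms on $\mathbb C^n$. A function $f:\overline\Omega\to\mathbb C^n$ is *admissible* if it is bounded, continuous, and analytic in $\Omega$. Put

$$\|f\|=\max_{j=0,1}\sup_{y\in\mathbb R}\|f(j+iy)\|_j,\qquad \|v\|_s=\inf\{\|f\|:f(s)=v\},\quad 0<s<1.$$

**Lemma 2.2** (Calderón; see [14, Chapter 4]) *The following hold:*

(1) $\|f(z)\|_{\operatorname{Re}z}\le\|f\|$ *for every admissible $f$ and $z\in\Omega$;*

(2) $\|v\|_s\le\|v\|_0^{1-s}\|v\|_1^s$;

(3) *the dual of $\|\cdot\|_s$ is the interpolation norm, with parameter $s$, of the two dual norms.*

**Lemma 2.3** (Harnack) *If $u\ge0$ is harmonic in $\Omega$, $0<t\le1/2$ and $\kappa=\cot(\pi t/2)$, then $\kappa^{-1}u(1/2)\le u(t)\le\kappa u(1/2)$.*

*Proof* The map $z\mapsto\tan(\frac\pi2(z-\frac12))$ takes $\Omega$ conformally onto the unit disc. It sends $1/2$ to $0$ and $t$ to $-r$, where $(1+r)/(1-r)=\kappa$. Apply Harnack's inequality in the disc. □

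**Lemma 2.4** *Let $E$ be smooth, strictly convex and reflexive. Then:*

(1) $\sigma(E)\le\kappa(E)^2$ *and* $p_m(E)\le m\kappa(E)^2$;

(2) *if $m\ge2$ and $p=p_m(E)<\infty$, then $E$ has* (Q$_K$) *with $K=24p/m+48$.*

*Proof* (1) The first bound is immediate. Let $x_0=x,x_1,\dots,x_m=Tx$ be the successive images of $x$ under the factors of $T$. By (1.4), the Cauchy–Schwarz inequality and (1.2),

$$\phi(x_m,x_0)\le m\kappa^2\sum_{j=1}^m\phi(x_j,x_{j-1})\le m\kappa^2\big(\phi(q,x)-\phi(q,Tx)\big).$$

(2) For a unit vector $e$, the map $x\mapsto\langle e,Jx\rangle e$ is the resolvent of the normal cone operator of the line $\mathbb Re$. The origin is a zero of this operator.

Let $e_0,\dots,e_m$ be unit vectors and $\Sigma=\sum_j\phi(e_j,e_{j-1})$. Suppose that $\Sigma\le1$. The product of the resolvents for $e_1,\dots,e_m$ sends $e_0$ to $re_m$, where

$$r=\prod_j\big(1-\tfrac12\phi(e_j,e_{j-1})\big)\ge1-\tfrac12\Sigma\ge\tfrac12 .$$

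By (2.1) and (1.3) with $q=0$,

$$r\phi(e_m,e_0)\le\phi(re_m,e_0)\le p(1-r^2)\le p\Sigma.$$

If $\Sigma>1$, we use $\phi(e_m,e_0)\le4$ instead. In both cases $\phi(e_m,e_0)\le(2p+4)\Sigma$.

Now let $x_0,\dots,x_m$ be arbitrary, $\Sigma=\sum_j\phi(x_j,x_{j-1})$ and $R=\max_j\|x_j\|$. By (2.1), $(\|x_i\|-\|x_j\|)^2\le m\Sigma$ for all $i,j$. If some $\|x_j\|\le R/2$, then $\phi(x_m,x_0)\le4R^2\le16m\Sigma$. Otherwise the corresponding sum for the normalized vectors is at most $4\Sigma/R^2$, and (2.1) gives $\phi(x_m,x_0)\le(m+8p+16)\Sigma$. Thus always

$$\phi(x_m,x_0)\le(8p+16m)\sum_j\phi(x_j,x_{j-1}).$$

Adding the same inequality for the reversed chain, we may replace $\phi$ by $\phi^s$.

Divide each of the segments $[x,y]$ and $[y,z]$ into $k=\lfloor m/2\rfloor\ge m/3$ equal parts, and repeat one point if $m$ is odd. The sum of $\phi^s$ along this chain telescopes to $(\phi^s(x,y)+\phi^s(y,z))/k$. This proves (2). □

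Let $G$ be a finite abelian group. For $F=\sum_\gamma\widehat F(\gamma)\gamma$, where $\gamma$ runs over the characters, put $\|F\|_{\mathcal F}=\sum_\gamma|\widehat F(\gamma)|$. This norm is submultiplicative, and it equals $F(0)$ when $F$ is positive definite. For a signed measure $\nu$ on $G$, write $\nu(F)=\sum_a\nu(a)F(a)$.

Let (P) be one of (S$_K$) and (Q$_K$). We call $\nu$ *(P)-contractive* if $\|\sum_a\nu(a)U_a\|\le1$ for every representation $U$ of $G$ by linear isometries of a finite-dimensional smooth space with (P). A product of such measures is (P)-contractive on the product group. Taking for $U$ a character acting on $\mathbb C=\mathbb R^2$, we obtain

$$|\nu(F)|\le\|F\|_{\mathcal F}. \tag{2.2}$$

**Lemma 2.5** *Let $\nu=\exp(\mu-\mu(G)\delta_0)$, the exponential being taken for convolution.*

(1) *If $\mu$ is a nonnegative combination of measures $\delta_a-K^{-1}\delta_{-a}$, then $\nu$ is* (S$_K$)*-contractive.*

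(2) *If $2a=0$ for all $a\in G$ and $\mu$ is a nonnegative combination of measures $\delta_a+\delta_b-K^{-1}\delta_{a+b}$, then $\nu$ is* (Q$_K$)*-contractive.*

*Proof* Put $L=\sum_a\mu(a)(I-U_a)$. Since $\|U_ax\|=\|x\|$, we have

$$2\langle Lx,Jx\rangle=\sum_a\mu(a)\phi(U_ax,x).$$

Isometries preserve $\phi$. In case (1), it follows that $\phi(U_{-a}x,x)=\phi(x,U_ax)\le K\phi(U_ax,x)$. In case (2), $\phi^s(U_ax,x)=2\phi(U_ax,x)$, and we apply (Q$_K$) to $x$, $U_ax$, $U_{a+b}x$.

In both cases $\langle Lx,Jx\rangle\ge0$ for all $x$. Hence $s\mapsto\|e^{-sL}x\|^2$ is nonincreasing. Finally, $e^{-L}=\sum_a\nu(a)U_a$. □

**Lemma 2.6** *Let $\nu$ be* (P)*-contractive on $G$. Let $F$ be real, with $\|F\|_\infty\le1$ and $\|F\|_{\mathcal F}\le\Gamma$, where $\Gamma\ge1$. If $n\ge6\Gamma^2\log(4|G|)$, there is an $n$-dimensional normed space on which a smooth $A$-equivalent norm can have* (P) *only if $A\ge(\nu(F)-1)/2$.*

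*Proof* We may assume $F\ne0$. Write $F=\sum_\gamma|\widehat F(\gamma)|\operatorname{Re}(\varepsilon_\gamma\gamma)$ with $|\varepsilon_\gamma|=1$. Then $F$ is the expectation of $Y=\|F\|_{\mathcal F}\operatorname{Re}(\varepsilon_\gamma\gamma)$, where $\gamma$ is drawn with probability proportional to $|\widehat F(\gamma)|$. We have $\|Y\|_\infty\le\Gamma$ and, by (2.2), $|\nu(Y)|\le\Gamma$.

Let $F'$ be the mean of $k=\lfloor2\Gamma^2\log(4|G|)\rfloor+1$ independent copies of $Y$. By Hoeffding's inequality, each of the events $|F'(a)-F(a)|>1$, $a\in G$, and $|\nu(F')-\nu(F)|>1$ has probability at most $2e^{-k/(2\Gamma^2)}<1/(2|G|)$. So we can choose $F'$ with

$$\|F'\|_\infty\le2,\qquad\nu(F')\ge\nu(F)-1.$$

Let $W$ be the span of the real and imaginary parts of the $k$ chosen characters, with the supremum norm. Then $\dim W\le2k\le n$, and the translations $U_aw=w(\cdot+a)$ are isometries of $W$. Take any $n$-dimensional space that contains $W$ isometrically.

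Suppose that $N$ is a smooth $A$-equivalent norm with (P). On $W$, define $N_0(w)^2=|G|^{-1}\sum_aN(U_aw)^2$. The norm $N_0$ is smooth, translation invariant and $A$-equivalent to the supremum norm. Its Lyapunov functional is the average of the translates of that of $N$, so it has (P). Therefore

$$\nu(F)-1\le\nu(F')\le\Big\|\sum_a\nu(a)U_aF'\Big\|_\infty\le A\|F'\|_\infty\le2A. \qquad\square$$

## 3 Main results

**Theorem 3.1** *Let $E$ be an $n$-dimensional real normed space and $0<t\le1/2$. There are a smooth, strictly convex, $n^t$-equivalent norm on $E$ and a homeomorphism $V:E\to\mathbb R^n$ such that the Lyapunov functional of the new norm satisfies*

$$\tan\frac{\pi t}2\,|Vx-Vy|^2\le\phi(x,y)\le\cot\frac{\pi t}2\,|Vx-Vy|^2,\quad\forall x,y\in E. \tag{3.1}$$

*Moreover, $V$ is homogeneous and takes the new unit sphere onto the Euclidean unit sphere.*

*Proof* Put $\kappa=\cot(\pi t/2)$. The proof has four steps.

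Step 1. We construct the norm. Choose coordinates as in Lemma 2.1 and set

$$\|x+iy\|_0^2=\frac1\pi\int_0^{2\pi}\|x\cos s+y\sin s\|^2\,ds. \tag{3.2}$$

This is a complex norm which extends $\|\cdot\|$, is invariant under conjugation, and satisfies $|v|\le\|v\|_0\le\sqrt n\,|v|$. Let $\|\cdot\|_1$ be its dual for the bilinear pairing $\langle v,w\rangle=\sum_jv_jw_j$. Then $\|v\|_1\le\|v\|_0\le n\|v\|_1$.

All the norms $\|\cdot\|_s$ are invariant under conjugation. By Lemma 2.2(3), $\|\cdot\|_s$ and $\|\cdot\|_{1-s}$ are dual to each other. So are their restrictions to $\mathbb R^n$, because taking real parts is contractive. Lemma 2.2(2) gives $\|v\|_t\le\|v\|_0$ and $\|v\|_{1-t}\le n^t\|v\|_1$. Dualizing the second bound, we get

$$n^{-t}\|v\|_0\le\|v\|_t\le\|v\|_0 .$$

The new norm is the restriction of $\|\cdot\|_t$ to $\mathbb R^n$.

We also need the classical fact that $\|\cdot\|_{1/2}$ is Euclidean. If $f$ is admissible, the analytic function $\langle f(z),\overline{f(1-\bar z)}\rangle$ is bounded by $\|f\|^2$ on $\partial\Omega$, and it equals $|f(1/2)|^2$ at $z=1/2$. Hence $|v|\le\|v\|_{1/2}$. Both norms are self-dual, so they are equal.

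Step 2. We apply Harnack's inequality. Call an analytic map $f:\Omega\to\mathbb C^n$ a *curve* if it is real on $(0,1)$ and $\|f(z)\|_{\operatorname{Re}z}\le1$ in $\Omega$.

For every $s\in(0,1)$ and every real $v$ with $\|v\|_s=1$, there is a curve with $f(s)=v$. Indeed, by Montel's theorem we can take a limit $f$ of admissible functions with value $v$ at $s$ and norms tending to 1. We then replace $f$ by $\frac12(f(z)+\overline{f(\bar z)})$.

For curves $f$ and $g$, duality gives $|\langle f(z),g(1-z)\rangle|\le1$. Thus $1-\operatorname{Re}\langle f(z),g(1-z)\rangle$ is a nonnegative harmonic function. By Lemma 2.3,

$$\kappa^{-1}\big(1-\langle f(\tfrac12),g(\tfrac12)\rangle\big)\le1-\langle f(t),g(1-t)\rangle\le\kappa\big(1-\langle f(\tfrac12),g(\tfrac12)\rangle\big). \tag{3.3}$$

Step 3. We define $V$ on the new unit sphere $S$. Let $x\in S$, and let $x^*$ be a norming functional of $x$, that is, $\|x^*\|_{1-t}=\langle x,x^*\rangle=1$. Choose curves with $f(t)=x$ and $g(1-t)=x^*$.

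By (3.3), $\langle f(1/2),g(1/2)\rangle=1$. Both vectors lie in the Euclidean unit ball, so they are the same unit vector. Fixing $g$ shows that this vector does not depend on $f$. Fixing $f$ shows that it does not depend on $x^*$ or $g$. We denote it by $Vx$. Clearly $V(-x)=-Vx$.

For $x,y\in S$ and every norming functional $y^*$ of $y$, (3.3) now reads

$$\kappa^{-1}(1-\langle Vx,Vy\rangle)\le1-\langle x,y^*\rangle\le\kappa(1-\langle Vx,Vy\rangle). \tag{3.4}$$

The map $V$ is onto the Euclidean sphere. To see this, let $|w|=1$ and take a curve with $f(1/2)=w$. Then (3.3) with $g=f$ gives $\langle f(t),f(1-t)\rangle=1$. Hence $f(t)\in S$ and $Vf(t)=w$.

Step 4. We show that the norm is strictly convex and smooth. Let $x^*$ norm $x\in S$, and put $C=\{y\in S:\langle y,x^*\rangle=1\}$. By (3.4), $C$ is exactly the set of $y\in S$ with $Vy=Vx$.

Let $y,y'\in C$. Every unit functional $\xi$ norms some point of $S$, so (3.4) gives

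$$1-\langle y',\xi\rangle\le\kappa^2(1-\langle y,\xi\rangle).$$

Consequently $y''=y+\kappa^{-2}(y-y')$ satisfies $\langle y'',\xi\rangle\le1$ for all such $\xi$, with equality for $\xi=x^*$. Thus $y''\in C$. Since $y''-y'=(1+\kappa^{-2})(y-y')$, the diameter of $C$ must be zero. So the norm is strictly convex and $V$ is injective.

Likewise, two norming functionals $\xi,\xi'$ of one point satisfy $1-\langle x,\xi'\rangle\le\kappa^2(1-\langle x,\xi\rangle)$ for all $x\in S$. The same argument shows that they coincide, so the norm is smooth.

Extend $V$ homogeneously. Then (3.1) follows from (3.4) and (2.1). The left inequality in (3.1) shows that $V$ is continuous. A continuous bijection between compact spheres is a homeomorphism, and so is its homogeneous extension. □

Taking $t=\log A/\log n$ and using Lemma 2.4(1), we obtain the following.

**Corollary 3.2** *Let $1<A\le\sqrt n$. Every $n$-dimensional real normed space has a smooth, strictly convex, $A$-equivalent norm with*

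$$\kappa\le\frac{2\log n}{\pi\log A},\qquad\sigma\le\Big(\frac{2\log n}{\pi\log A}\Big)^2,\qquad p_m\le m\Big(\frac{2\log n}{\pi\log A}\Big)^2\quad(m\ge1).$$

*In particular, for $n\ge4$, some such 2-equivalent norm has $\kappa\le\log n$ and $p_m\le m\log^2n$.*

We next show that the constant in Theorem 3.1 is exact.

**Theorem 3.3** *Let $0<t<1/2$ and $K<\cot^2(\pi t/2)$. For all sufficiently large $n$, there is an $n$-dimensional real normed space on which every smooth $n^t$-equivalent norm has $\sigma>K$, and hence $\kappa^2>K$.*

*Proof* We may assume $K>1$. Put $c=1/K$ and write $K=\cot^2(\omega/2)$. Then $\pi t<\omega<\pi/2$ and

$$r:=\frac{1-c}{1+c}=\cos\omega.$$

Fix $\varepsilon\in(0,1)$ so small that $\varepsilon+(1+\varepsilon)r=\cos\omega'$ with $\pi t<\omega'<\omega$.

Step 1. We construct a function of one variable. The cosine maps the strip $|\operatorname{Re}\zeta|<\pi/2$ onto the right half-plane and identifies only $\zeta$ with $-\zeta$. For $\beta>0$, the formula $H(\cos\zeta)=\cosh(\beta\zeta)$ therefore defines an analytic function on that half-plane. It satisfies $|H|\le e^{\beta\pi/2}$ everywhere and $|H|\le1$ on $[1,\infty)$.

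Put $h(w)=H(w+\varepsilon)/(1+w)^2$. Then $h$ is real on $[0,\infty)$, and

$$|h|\le1\ \text{ on }[1,\infty),\qquad h((1+\varepsilon)r)\ge\tfrac18e^{\beta\omega'}. \tag{3.5}$$

Cauchy's formula on the line $\operatorname{Re}z=-\varepsilon/2$ gives, for $w\ge0$,

$$h(w)=\int_0^\infty e^{-sw}k(s)\,ds,\qquad k(s)=\frac1{2\pi i}\int_{\operatorname{Re}z=-\varepsilon/2}e^{sz}h(z)\,dz.$$

Since $|k(s)|\le e^{\beta\pi/2}e^{-\varepsilon s/2}$, we have $\int_0^\infty|k|\le\Gamma:=2e^{\beta\pi/2}/\varepsilon$. Because $\omega'>\pi t$, we can fix $\beta$ so large that

$$\tfrac18e^{\beta\omega'}>\Gamma^{2t}. \tag{3.6}$$

Step 2. We construct a function on a group. For an integer $N\ge1$, let $D=N^3$ and $G=\mathbb Z_{4N}^D$. Put

$$\rho(j)=\frac{\sin^2(\pi j/4N)}{\sin^2(\pi/4N)},\qquad\psi(x)=\frac1N\sum_{i=1}^D\rho(x_i),\qquad\chi(x)=\frac1N\sum_{i=1}^Dx_i\in\mathbb R/4\mathbb Z.$$

We have $\rho(j)\ge|j|$ for integers $|j|\le2N$. This is clear for $|j|\le1$. It holds for $|j|=2$ since $4\cos^2(\pi/4N)\ge2$, and for $|j|\ge3$ since $\rho(j)\ge4j^2/\pi^2$. It follows that $\psi(x)\ge1$ whenever $\chi(x)\in[1,3]+4\mathbb Z$.

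Let $\eta$ be the 4-periodic tent function of height 1 with base $[1,1+2\varepsilon]$. It is a translate of a positive definite function, so the moduli of its Fourier coefficients sum to 1. Define

$$F(x)=\eta(\chi(x))\,h(\psi(x)).$$

By (3.5), $\|F\|_\infty\le1$. For $s\ge0$, the function $e^{-s\psi}$ is positive definite, because $\rho(j)$ is a positive multiple of $1-\cos(\pi j/2N)$. For $\xi\in\frac\pi2\mathbb Z$, the function $e^{i\xi\chi}$ is a character. Thus $\|e^{-s\psi+i\xi\chi}\|_{\mathcal F}=1$ and $\|F\|_{\mathcal F}\le\Gamma$.

Step 3. We construct the measure. Let $e_1,\dots,e_D$ be the standard generators of $G$, and put

$$b=\frac{1+\varepsilon}{1+c},\qquad\mu=\frac{bN}D\sum_{i=1}^D(\delta_{e_i}-c\,\delta_{-e_i}).$$

The measure $\nu$ of Lemma 2.5 is (S$_K$)-contractive. It is the $D$-fold product of a measure $\nu_0$ on $\mathbb Z_{4N}$.

Fix $s$ and $\xi$ as above, and let $f(j)=\exp((-s\rho(j)+i\xi j)/N)$. Since $|f|\le1$ and $\rho(\pm1)=1$, expanding the exponential that defines $\nu_0$ gives

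$$\begin{aligned}\nu_0(f)&=1+\frac{bN}D\big(f(1)-cf(-1)-(1-c)\big)+O(N^2/D^2)\\&=1+\frac{(1+\varepsilon)(-sr+i\xi)}D+O\Big(\frac1{DN}\Big).\end{aligned}$$

Therefore, as $N\to\infty$,

$$\nu(e^{-s\psi+i\xi\chi})=\nu_0(f)^D\to e^{-s(1+\varepsilon)r+i\xi(1+\varepsilon)}.$$

The left side has modulus at most 1 by (2.2). Dominated convergence in $s$ and $\xi$ yields

$$\nu(F)\to\eta(1+\varepsilon)\,h((1+\varepsilon)r)=h((1+\varepsilon)r).$$

By (3.5) and (3.6), we can fix $N$ so that $\nu(F)=\Gamma^{2t'}$ with $t'>t$.

Step 4. We pass to tensor powers. Given a large $n$, let $\ell$ be the largest integer with $6\Gamma^{2\ell}\log(4|G|^\ell)\le n$. Then $\Gamma^{2\ell}=n^{1-o(1)}$. Apply Lemma 2.6 to $G^\ell$, $\nu^{\otimes\ell}$ and $F^{\otimes\ell}$. On the resulting space, a smooth norm with (S$_K$) requires distortion at least

$$\tfrac12(\Gamma^{2t'\ell}-1)=n^{t'-o(1)}.$$

This exceeds $n^t$ for large $n$. □

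Theorem 3.3 keeps $t$ fixed. The next theorem also covers bounded distortion, and it treats products of resolvents.

**Theorem 3.4** *There is an absolute constant $c_0>0$ with the following property. If $2\le A\le n^{c_0}$, then there is an $n$-dimensional real normed space on which every smooth, strictly convex, $A$-equivalent norm satisfies*

$$\sigma\ge c_0\Big(\frac{\log n}{\log A}\Big)^2,\qquad p_m\ge c_0\,m\Big(\frac{\log n}{\log A}\Big)^2,\quad\forall m\ge2.$$

*Proof* Put

$$d=\Big\lfloor\frac{\log n}{14}\Big\rfloor,\qquad K=\Big\lfloor\Big(\frac d{16\log A}\Big)^2\Big\rfloor,\qquad c=\frac1K.$$

If $c_0$ is small enough, then $96\le K\le d^2$ and $K\ge48c_0(\log n/\log A)^2$.

Step 1. For each of (P) = (Q$_K$) and (P) = (S$_K$), we find a group $G_0$, a (P)-contractive measure $\nu_0$ of total mass 1, and a function $f:G_0\to\{0,1\}$ such that

$$\log|G_0|\le6K,\qquad\|f\|_{\mathcal F}\le2,\qquad\nu_0(f)\le-c/16. \tag{3.7}$$

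For (Q$_K$), let $D=4K$ and $G_0=(\mathbb Z_2^2)^D$, with generators $a_i,b_i$ in the $i$th factor. Let $\nu_0$ be given by Lemma 2.5(2), with

$$\mu=\frac1D\sum_{i=1}^D(\delta_{a_i}+\delta_{b_i}-c\,\delta_{a_i+b_i}).$$

Let $f$ be the indicator of the nonzero elements of the subgroup generated by the $a_i+b_i$. It is a difference of two indicators of subgroups, so $\|f\|_{\mathcal F}\le2$.

Put $u=2/D$. The measure $\nu_0$ is a product, and each factor has Fourier transform $1,e^{-2u},e^{-u+cu},e^{-u+cu}$. The $i$th factor therefore gives mass $e^{-u}\cosh u$ to $\{0,a_i+b_i\}$. It gives mass $\frac12e^{-u}(\cosh u+e^{cu})\ge e^{-u+cu/2}$ to $\{0\}$. As $\cosh u\le e^{u^2/2}$, we obtain

$$\nu_0(f)\le e^{-2}(e^{c/2}-e^c)\le-c/16.$$

For (S$_K$), let $G_0=\mathbb Z_{8K}$, $\mu=\delta_1-c\,\delta_{-1}$ and $f=1_{\{-1\}}$. Then $\|f\|_{\mathcal F}=1$ and

$$\nu_0(f)=e^{c-1}\sum_{\substack{j,l\ge0\\ j-l\equiv-1\ (\mathrm{mod}\ 8K)}}\frac{(-c)^l}{j!\,l!}.$$

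The term $(j,l)=(0,1)$ equals $-c$. The other terms with $l=j+1$ have total modulus at most $c^2\le c/4$. All remaining terms have $j+l\ge8K-1$, so their total modulus is at most

$$\sum_{k\ge8K-1}\frac{2^k}{k!}\le e^42^{1-8K}\le c/4.$$

Hence $\nu_0(f)\le-c/(2e)$, and (3.7) holds.

Step 2. We amplify the negative value in (3.7). Let $T_d$ be the Chebyshev polynomial, and write $P(s)=T_d(1-2s)=\sum_j\alpha_js^j$. The roots of $P$ are positive, so its coefficients alternate in sign and

$$\sum_j|\alpha_j|2^j=T_d(5)\le10^d.$$

Put $N=d^210^d$, $G=G_0^N$, $\nu=\nu_0^{\otimes N}$ and

$$\bar f(x)=\frac1N\sum_{i=1}^Nf(x_i),\qquad F=P(\bar f).$$

Since $0\le\bar f\le1$, we have $\|F\|_\infty\le1$. Also $\|F\|_{\mathcal F}\le10^d$.

The function $\bar f^{\,j}$ is the average of the products $f(x_{i_1})\cdots f(x_{i_j})$. A product with distinct indices has integral $\nu_0(f)^j$. The proportion of the other products is at most $j^2/(2N)$, and every product has integral of modulus at most $2^j$ by (2.2). Thus

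$$|\nu(\bar f^{\,j})-\nu_0(f)^j|\le2^jd^2/N,\quad j\le d,$$

and so $|\nu(F)-P(\nu_0(f))|\le1$. Using (3.7) and $T_d(1+y)\ge\frac12(1+\sqrt{2y})^d$ for $y\ge0$, we get

$$\nu(F)\ge T_d\Big(1+\frac1{8K}\Big)-1\ge\frac12e^{d/(4\sqrt K)}-1\ge\frac12A^4-1.$$

As $A\ge2$, it follows that $(\nu(F)-1)/2>A$.

Step 3. We count dimensions. Since $K\le d^2$ and $d^4\le5^d$,

$$6\cdot100^d\log(4|G|)\le48Kd^2\,1000^d\le48\cdot5000^d\le n/2.$$

For each of the two properties, Lemma 2.6 gives a space of dimension at most $n/2$ on which no smooth $A$-equivalent norm has that property. Take an $n$-dimensional space that contains both spaces isometrically.

Every smooth $A$-equivalent norm on it fails (S$_K$) and (Q$_K$). Hence $\sigma>K$. If the norm is also strictly convex, Lemma 2.4(2) gives $p_m\ge m(K-48)/24\ge mK/48$ for all $m\ge2$. □

**Remark 3.5** The resolvents in Corollary 3.2 are those of the new norm. The upper bound for $p_m$ uses only (1.2), so the factors may include the resolvents of generalized equilibrium problems in [2, Lemma 2.11]. The lower bound already holds for generalized projections onto lines through the origin, as the proof of Lemma 2.4 shows. For $p_m$ we have determined the order, but not the exact constant.

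## 4 Applications

We first carry the argument of Theorem 3.1 over to infinite dimensions. Complex spaces are regarded as real spaces when $\phi$ is formed.

**Theorem 4.1** *Let $(X,H)$ be a compatible couple of complex Banach spaces, where $H$ is a Hilbert space. Let $0<\theta<1$ and $E=[X,H]_\theta$. Then*

$$\kappa(E)\le\cot\frac{\pi\theta}4,\qquad p_m(E)\le m\cot^2\frac{\pi\theta}4.$$

*For each $\theta$ there is such a space $E$ on which every equivalent smooth norm has $\sigma\ge\cot^2(\pi\theta/4)$.*

*Proof* We may assume that $X\cap H$ is dense in $X$ and in $H$. Then $E^*=[X^*,H^*]_\theta$ isometrically [14, Theorem 4.2.2 and Corollary 4.5.2]. Interpolation with one uniformly convex endpoint gives a uniformly convex space [15]. So $E$ and $E^*$ are uniformly convex, and $E$ is smooth, strictly convex and reflexive.

For a unit vector $x\in E$, let $x^*$ be its complex norming functional. By [14, Lemma 4.2.3], there are admissible functions $f_x^k$ and $g_x^k$ for the two couples with the following properties. They have norm at most 1, they take values in finite-dimensional subspaces of $X\cap H$ and $X^*\cap H^*$, and $f_x^k(\theta)\to x$, $g_x^k(\theta)\to x^*$.

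The functions $h_{xy}^k=\langle f_x^k,g_y^k\rangle$ are bounded by 1 on $\overline\Omega$, and $h^k_{xy}(\theta)\to\langle x,y^*\rangle$. In particular $h_{xx}^k(\theta)\to1$. By the Poisson formula, $\operatorname{Re}h_{xx}^k\to1$ in $L^1_{\rm loc}$ of the line $\operatorname{Re}z=1$. On this line, the squared $H$-distance between $f_x^k$ and the Riesz representative of $g_x^k$ is at most $2-2\operatorname{Re}h_{xx}^k$. Consequently

$$h_{xy}^k-(f_x^k\,|\,f_y^k)_H\to0\quad\text{in }L^1_{\rm loc}\text{ of that line}.$$

Let $h_{xy}$ be the limit of $h_{xy}^k$ along a fixed free ultrafilter. It is analytic and bounded by 1, its boundary values are the weak* limits of those of $h^k_{xy}$, and $h_{xx}\equiv1$. For every finite set of unit vectors, the matrix $(h_{xy}(1+is))$ is therefore Hermitian and positive semidefinite for almost every $s$.

By Morera's theorem, the formula $h_{xy}(z)=\overline{h_{yx}(2-\bar z)}$ extends $h_{xy}$ analytically to $0<\operatorname{Re}z<2$, with the same bound. By continuity, $h_{xy}(1)$ is a positive semidefinite kernel. Hence $\operatorname{Re}h_{xy}(1)=\langle Vx,Vy\rangle$ for some unit vectors $Vx$ in a real Hilbert space.

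Lemma 2.3, applied to $1-\operatorname{Re}h_{xy}(2z)$ with $t=\theta/2$, gives (1.4) on the sphere with $\kappa=\cot(\pi\theta/4)$. The two upper bounds follow from (2.1) and Lemma 2.4(1).

For the last assertion, list the spaces of Theorem 3.3 for all admissible rational $t,K$ and all large $n$. Let $X$ be the $\ell^2$-sum of their complexifications (3.2), and let $H$ be the $\ell^2$-sum of the corresponding Euclidean spaces. Interpolating the coordinate inclusions and projections shows that, on a block of dimension $n$, the norm of $E$ is $n^{\theta/2}$-equivalent to the original norm.

Given a rational $K<\cot^2(\pi\theta/4)$, choose a rational $t\in(\theta/2,1/2)$ with $K<\cot^2(\pi t/2)$. Any equivalent smooth norm on $E$ induces an $n^t$-equivalent norm on the corresponding blocks once $n$ is large. By Theorem 3.3, it has $\sigma>K$. □

Pisier [16] proved that the complexification of a superreflexive Banach function lattice is isomorphic to $[X,L^2]_\theta$ for some $X$ and some $\theta\in(0,1)$. Since (1.4) passes to subspaces, we obtain the following.

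**Corollary 4.2** *Every superreflexive Banach lattice of functions on a $\sigma$-finite measure space has an equivalent uniformly convex and uniformly smooth norm with $\kappa<\infty$. For this norm, $p_m=O(m)$.*

**Remark 4.3** The conclusion $\kappa<\infty$ does not extend to all superreflexive spaces. For a uniformly convex smooth norm, (1.4) makes $V$ a uniform embedding of the unit sphere into a Hilbert space. A superreflexive space whose sphere has no such embedding was recently constructed in [17].

We now return to the algorithm of [2]. Let $\Pi_C$ denote the generalized projection, so that $\Pi_Cx$ minimizes $\phi(\cdot,x)$ over $C$.

**Theorem 4.4** *Let $E$ be smooth, strictly convex and reflexive, with $\kappa=\kappa(E)<\infty$. Let $C_1$ be closed and convex, and let $x_1,q\in C_1$. Let each $T_k$ be a finite product of resolvents of maximal monotone operators that have $q$ as a zero. Define*

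$$\begin{cases}u_k=T_kx_k,\\ C_{k+1}=\{z\in C_k:\phi(z,u_k)\le\phi(z,x_k)\},\\ x_{k+1}=\Pi_{C_{k+1}}x_1.\end{cases}$$

*Then $\sum_{k\ge1}\phi(u_k,x_k)\le4\kappa^2\phi(q,x_1)$. For the 2-equivalent norm of Corollary 3.2, the factor $4\kappa^2$ is at most $4\log^2n$.*

*Proof* By (1.2), $q\in C_k$ for all $k$. So the iteration is well defined and $\phi(x_k,x_1)\le\phi(q,x_1)$. Alber's inequality [18] states that $\phi(y,\Pi_Cx)+\phi(\Pi_Cx,x)\le\phi(y,x)$ for $y\in C$. It gives

$$\phi(x_{k+1},x_k)\le\phi(x_{k+1},x_1)-\phi(x_k,x_1).$$

Since $x_{k+1}\in C_{k+1}$, (1.4) yields

$$\phi(u_k,x_k)\le2\kappa^2\big(\phi(x_{k+1},u_k)+\phi(x_{k+1},x_k)\big)\le4\kappa^2\phi(x_{k+1},x_k).$$

Summing over $k$ gives the result. □

Finally, consider a smooth and strictly convex norm on $\mathbb R^n$. The *Hilbert metric* of its open unit ball is

$$d(x,y)=\frac12\log\max_{\|\xi\|=\|\xi'\|=1}\frac{(1-\langle x,\xi\rangle)(1-\langle y,\xi'\rangle)}{(1-\langle y,\xi\rangle)(1-\langle x,\xi'\rangle)}.$$

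Its geodesics are the straight segments, and the Euclidean ball gives the Klein model of the hyperbolic space $\mathbb H^n$. Let $\delta$ be the least constant such that each side of every triangle lies within distance $\delta$ of the union of the other two.

**Theorem 4.5** *For $n\ge4$, every $n$-dimensional real normed space has a smooth, strictly convex, 2-equivalent norm whose open unit ball admits a homeomorphism $V$ onto $\mathbb H^n$ with*

$$|d(x,y)-d_{\mathbb H^n}(Vx,Vy)|\le2\log\log n.$$

*In particular, $\delta=O(\log\log n)$. For large $n$, there is an $n$-dimensional space on which every smooth, strictly convex, 2-equivalent norm has $\delta\ge\frac13\log\log n-O(1)$.*

*Proof* Take the norm and the map of Theorem 3.1 with $n^t=2$, so that $\kappa=\cot(\pi t/2)\le\log n$. Let $\|x\|<1$ and $\|w\|=1$. By (3.4) and homogeneity, the ratio of $1-\langle x,Jw\rangle$ to $1-\langle Vx,Vw\rangle$ lies in $[\kappa^{-1},\kappa]$. As $w$ varies, $Jw$ and $Vw$ cover the dual sphere and the Euclidean sphere. So the two metrics differ by at most $2\log\kappa$.

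Gromov's four-point constant is therefore $O(1+\log\kappa)$. In a geodesic space, $\delta$ is at most an absolute multiple of this constant [19, Chapter III.H.1].

For the lower bound, we show that $\sigma\le2e^{6\delta}$. The maximum over $\xi'$ in the definition of $d$ is at least 1. Hence $d(w,w')\le\delta$ implies

$$1-\langle w,\xi\rangle\le e^{2\delta}(1-\langle w',\xi\rangle)$$

for every unit functional $\xi$.

Let $x,y$ be unit vectors and $0<s<1$. By connectedness, some $w\in[sx,sy]$ lies within $\delta$ both of a point $ax\in[0,sx]$ and of a point $by\in[0,sy]$. Then

$$\tfrac12(1-\langle x,Jy\rangle)\le1-\langle ax,Jy\rangle\le e^{4\delta}(1-b)$$

and

$$1-b\le1-\langle by,Jx\rangle\le e^{2\delta}(1-\langle w,Jx\rangle)\le e^{2\delta}(1-s\langle y,Jx\rangle).$$

Letting $s\to1$ and using (2.1), we get $\sigma\le2e^{6\delta}$. Theorem 3.4 with $A=2$ now gives the lower bound. □

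## References

1. Kohsaka, F, Takahashi, W: Existence and approximation of fixed points of firmly nonexpansive-type mappings in Banach spaces. SIAM J. Optim. **19**, 824-835 (2008)
2. Saewan, S, Kumam, P, Cho, YJ: Convergence theorems for finding zero points of maximal monotone operators and equilibrium problems in Banach spaces. J. Inequal. Appl. **2013**, 247 (2013)
3. Bauschke, HH, Bolte, J, Teboulle, M: A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. Math. Oper. Res. **42**, 330-348 (2017)
4. Benoist, Y: Convexes hyperboliques et fonctions quasisymétriques. Publ. Math. IHÉS **97**, 181-237 (2003)
5. Diening, L, Ettwein, F: Fractional estimates for non-differentiable elliptic systems with general growth. Forum Math. **20**, 523-556 (2008)
6. Kindermann, S: A note on the approximate symmetry of Bregman distances. J. Convex Anal. **26**, 991-999 (2019)
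7. John, F: Extremum problems with inequalities as subsidiary conditions. In: Studies and Essays Presented to R. Courant, pp. 187-204. Interscience, New York (1948)
8. Daher, M: Homéomorphismes uniformes entre les sphères unité des espaces d'interpolation. Can. Math. Bull. **38**, 286-294 (1995)
9. Andoni, A, Naor, A, Nikolov, A, Razenshteyn, I, Waingarten, E: Hölder homeomorphisms and approximate nearest neighbors. In: Proc. 59th IEEE FOCS, pp. 159-169 (2018)
10. Naor, A: An average John theorem. Geom. Topol. **25**, 1631-1717 (2021)
11. Bourgain, J: On martingales transforms in finite dimensional lattices with an appendix on the K-convexity constant. Math. Nachr. **119**, 41-53 (1984)
12. Pisier, G: Remarques sur un résultat non publié de B. Maurey. In: Séminaire d'Analyse Fonctionnelle 1980-1981, Exp. 5. École Polytechnique, Palaiseau (1981)
13. Nisan, N, Szegedy, M: On the degree of Boolean functions as real polynomials. Comput. Complex. **4**, 301-313 (1994)
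14. Bergh, J, Löfström, J: Interpolation Spaces: An Introduction. Springer, Berlin (1976)
15. Cwikel, M, Reisner, S: Interpolation of uniformly convex Banach spaces. Proc. Am. Math. Soc. **84**, 555-559 (1982)
16. Pisier, G: Some applications of the complex interpolation method to Banach lattices. J. Anal. Math. **35**, 264-281 (1979)
17. A super-reflexive Banach space whose unit sphere does not uniformly embed into Hilbert space. Preprint, arXiv:2612.22918 (2026)
18. Alber, YI: Metric and generalized projection operators in Banach spaces: properties and applications. In: Kartsatos, AG (ed.) Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, pp. 15-50. Dekker, New York (1996)
19. Bridson, MR, Haefliger, A: Metric Spaces of Non-Positive Curvature. Springer, Berlin (1999)
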